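# Optimal Regret for Cross-Learning in Extensive-Form Games with Unknown Context Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential auctions and bargaining, a player receives private signals over time while opponents react to its actions. We study repeated play of such games with cross-learning: after each play, the learner can evaluate the outcome under signals other than those it received. The optimal regret bounds known for cross-learning contextual bandits cover one decision per round. Those for extensive-form games grow with the number of information sets, which may be infinite here.

We show that the minimax regret is determined by the *public tree*, the tree that remains when the private signals are erased. If this tree has $N$ moves, our algorithm has regret $\widetilde O(\sqrt{NT})$ over $T$ rounds with high probability. The signal spaces are arbitrary, their distributions are unknown, the opponent is adaptive, and the bound does not depend on the depth. We prove a matching lower bound for every public tree with at least two actions per node. As a consequence, $\widetilde O(N/\varepsilon^2)$ rounds of decentralized play give an $\varepsilon$-coarse correlated equilibrium of a game with independent private signals.

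## 1 Introduction

A contextual bandit learner sees a context, picks one of $K$ actions, and pays the loss of that action. Under *cross-learning*, it also finds out what the same action would have cost in every other context. A bidder in a first-price auction is the standard example: once it knows whether its bid won, it can compute its utility for any private value. Balseiro et al. (2019) introduced this model, with learning in Bayesian games among its applications.

With i.i.d. contexts, cross-learning makes the number of contexts irrelevant. Schneider and Zimmert (2023) obtained expected regret $\widetilde O(\sqrt{KT})$ for adversarial losses and an unknown context distribution. Huang and Huang (2024) proved that the same rate holds with high probability, for a fixed comparator and an oblivious adversary.

Many Bayesian games last more than one stage. A bidder in a sequence of auctions learns its values as the items appear, and its early bids change how its rivals behave later. With $C$ possible signals at each of $H$ stages, one public history can correspond to $C^H$ information sets. The best general regret bounds for extensive-form games scale with the square root of the number of information sets (Bai et al., 2022; Fiegel et al., 2023), and they are vacuous for continuous signals.

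We show that cross-learning removes this dependence entirely. Let $N$ be the number of node–action pairs in the learner's decision tree after its private signals are erased.

**Theorem 1 (Informal).** *There is an algorithm that does not know the signal distributions and, against any adaptive opponent, has regret $\widetilde O(\sqrt{NT})$ with high probability, simultaneously for all policies.*

Section 4 gives the formal statement and three further results:

- a lower bound of the same order for each public tree with at least two actions per node;
- a polynomial-time variant for games with a finite private state, which loses a factor of at most $\sqrt H$;
- a bound on the number of plays needed to learn an equilibrium.

### 1.1 Technical Overview

The one-stage algorithms estimate the probability of observing each action from fresh contexts, and then divide by it. Three obstacles prevent this from working in a tree.

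First, *the opponent controls the samples*. The probability of reaching a move is the product of a factor due to the opponent and a factor $f$ due to the learner. The correct importance weight is $1/f$. It depends on signal distributions that are sampled only when the opponent allows it. Visit frequencies and waiting times measure the product of the two factors, so they do not give $f$.

We do not estimate $f$. The learner remembers the last reply to each move, and trains against the strategy made of these replies. An exact identity (Lemma 1) shows that this strategy leads to each node as often as the real opponent does, up to the change in a potential.

Second, *values depend on future signals*. Averaging over past signals is unsafe, because an adaptive opponent can tailor its losses to them. We pass a value up the tree by one level per visit, and evaluate it at a signal drawn after the value was fixed.

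Third, *a union bound over policies is unavailable*, and adding deviation bounds level by level loses a factor depending on the depth. We discount the stored values slightly, which turns our potentials into multiplicative supermartingales. We then use a second learner, which exists only in the analysis, to track the policy with the largest estimation error. Balanced learning rates keep the cost of discounting at $\widetilde O(\sqrt{NT})$.

### 1.2 Related Works

Beyond the works above, Huang and Huang (2025) extended one-stage cross-learning to feedback graphs. Under full information, Peng and Rubinstein (2024) gave dynamics for one-stage Bayesian games whose iteration count does not depend on the number of types.

For extensive-form games with trajectory feedback, Kozuno et al. (2021) proved high-probability $\sqrt T$ regret. Bai et al. (2022) and Fiegel et al. (2023) reached $\sqrt{XT}$ up to depth and logarithmic factors, where $X$ counts pairs of an information set and an action. We use their idea of balanced learning rates, and the local regret decomposition of Zinkevich et al. (2007).

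Game solvers have long updated all private hands at once along a sampled public history (Johanson et al., 2012; Davis et al., 2020). Our tables resemble the stored baselines of Davis et al. Those solvers know the chance model and choose which histories to sample. Our learner does neither, and pays for every play.

Replacing importance weights by waiting times goes back to Neu and Bartók (2016) and Neu and Valko (2014). In adversarial Markov decision processes, Kulkarni et al. (2026) and Li and Tsuchiya (2026) deliver each observed loss gradually over later episodes. Levy et al. (2026) pay for policy drift with a multiplicative discount, as we do. These three works assume fixed transitions, as does the side-observation model of Dann et al. (2020). Bounds for adversarial transitions grow with the number of states (Schlisselberg et al., 2026; Wang et al., 2026).

We also use four standard ideas: the Prod update with excess losses (Gaillard et al., 2014), a downward bias for concentration (Neu, 2015), ignoring the losses of very unlikely actions (Allenberg et al., 2006), and deriving uniform deviation bounds from regret bounds (Rakhlin and Sridharan, 2017).

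## 2 Problem Statement

**The public tree.** The learner knows a finite tree of decision nodes with root $\varnothing$. Each node $u$ has a finite nonempty set of actions, and a pair $e=(u,a)$ is a *move*. A move is either *terminal*, or *internal* with a nonempty set $\mathrm{Ch}(e)$ of child nodes. Every node except the root is a child of exactly one move.

We write $\mathcal Z$ and $\mathcal I$ for the terminal and internal moves, $N$ for the number of moves, and $H$ for the largest number of nodes on a path. A quantity indexed by nodes is applied to a move $(u,a)$ by evaluating it at $u$.

A *reply function* $\sigma$ chooses a child $\sigma(e)$ for every $e\in\mathcal I$. We set $\chi_\sigma(u)=1$ if $\sigma$ leads toward $u$ at every move above $u$, and $\chi_\sigma(u)=0$ otherwise.

**Signals.** Each node $u$ has an unknown distribution $\nu_u$ on an arbitrary measurable space of signals. A *context* $c$ at $u$ lists one signal for each node from the root to $u$. When $c$ is used at an ancestor, its later entries are dropped. All functions are assumed jointly measurable.

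**Protocol.** Round $t=1,\dots,T$ proceeds as follows.

1. Knowing everything about earlier rounds, the adversary chooses a distribution over reply functions and loss functions. It secretly draws from it a reply function $\sigma_t$ and losses $\ell_t(z,c)\in[0,1]$ for $z\in\mathcal Z$.
2. Play starts at the root. At node $u$, the learner receives an independent signal $\xi_u\sim\nu_u$ and picks an action $a$. If $e=(u,a)$ is internal, play continues at $\sigma_t(e)$.
3. At the terminal move $z_t$, with context $c_t$, the learner pays $\ell_t(z_t,c_t)$ and observes the function $\ell_t(z_t,\cdot)$.

Let $\mathcal H_t$ be generated by the earlier rounds and the adversary's choice of distribution in round $t$. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$.

**Regret.** A policy $\rho$ gives action probabilities $\rho(a\mid u,c)$. Let $\rho(e,c)$ be their product along the path ending with $e$. For a function $g$ of contexts at $e$, put
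$$\langle\rho,g\rangle_e=\mathbb E_c[\rho(e,c)\,g(c)],$$
where the entries of $c$ are independent draws from the true signal distributions. For a table $g(e,c)$ or $g(u,c)$, we use its row at $e$ or $u$. The expected loss of $\rho$ in round $t$ is
$$J_t(\rho)=\sum_{z\in\mathcal Z}\langle\rho,\bar\ell_t\rangle_z,\qquad \bar\ell_t(z,c)=\mathbb E_t[\chi_{\sigma_t}(z)\,\ell_t(z,c)].$$
We bound $\sup_\rho\mathrm{Reg}(\rho)$, where
$$\mathrm{Reg}(\rho)=\sum_{t=1}^T\big(\ell_t(z_t,c_t)-J_t(\rho)\big).$$

A tree with one node gives the cross-learning contextual bandit problem. For a fixed $\rho$, replacing $J_t(\rho)$ by its realized loss changes the regret by $O(\sqrt{T\log(1/\delta)})$ with probability $1-\delta$.

**The assumptions are needed.** Let the root signal $\xi$ be uniform on $2T$ values, each with a hidden random bit $\zeta(\xi)$. The learner must guess this bit and pays 1 for an error. This problem arises under each of three relaxations:

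- Without cross-learning, use the loss $\mathbb 1\{a\ne\zeta(\xi)\}$.
- If the adversary sees the current signal, it can use the constant function with that value.
- If a signal's distribution may depend arbitrarily on earlier signals, let a second signal equal $\zeta(\xi)$ and compare the guess with it.

In each case a round reveals only the current bit. Each signal is new with probability at least $1/2$, so the expected regret is at least $T/4$.

## 3 The Algorithm

### 3.1 Intuition behind the Algorithm

Consider one node and a fixed policy that plays action $a$ with overall probability $f$. Suppose that, in every round, we train on the loss function most recently seen for $a$. Each observation is then used $1/f$ times in expectation, which is the importance weight we want.

In a tree we also store the last reply $o_t(e)$ to each internal move. We call $u$ *active* if the stored replies lead to it, and we train only at active nodes. If the opponent stops allowing a subtree, the observations inside it are kept until the opponent returns.

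Each move has a table $y_t(e,\cdot)$ estimating its loss in every context. As the policy changes, so does $f$, and an observation may be used too often. We compensate by discounting each table slightly faster than the policy above it can move.

### 3.2 A Formal Description of the Algorithm

Let $n(u)$ and $n(e)$ count the moves at or below $u$ and $e$, so that $n(\varnothing)=N$. Define
$$\pi_1(a\mid u,c)=\frac{n(u,a)}{n(u)},\qquad p(\varnothing)=1,\qquad p(w)=p(u)\frac{n(w)}{n(e)-1}\quad\text{for }w\in\mathrm{Ch}(e),\ e=(u,a).$$
Thus $p(u)=\mathbb E[\chi_\sigma(u)]$ when replies are drawn independently, in proportion to subtree size. The learning rate at $u$ is $\eta_u=\eta/p(u)$.

**Algorithm 1.** The parameters are $\eta>0$, $\iota\ge1$ and $\epsilon\ge0$. Start with $y_1=0$ and any reply function $o_1$. In round $t$:

1. **Prepare.** Set $A_t=\chi_{o_t}$ and $v_t(u,c)=\sum_a\pi_t(a\mid u,c)\,y_t((u,a),c)$. Set $\beta_t(u)=2\iota\eta_w$, where $w$ is the last active node on the path from the root to $u$, inclusive.

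2. **Play.** Follow $\pi_1$ for the whole round with probability $1/T$, and $\pi_t$ otherwise. Call this policy $b_t$.

3. **Record.** Let $y'_t=y_t$ and $o_{t+1}=o_t$, except at the moves just played. For each internal move $e$ played, with reply $w$ and next signal $\xi_w$, set
$$o_{t+1}(e)=w,\qquad y'_t(e,c)=v_t(w,(c,\xi_w))\quad\text{for all }c.$$
For the terminal move, set $y'_t(z_t,\cdot)=\ell_t(z_t,\cdot)$.

4. **Update.** For all $e=(u,a)$ and $c$, set
$$\pi_{t+1}(a\mid u,c)=\pi_t(a\mid u,c)\Big(1-\eta_uA_t(u)\big(y_t(e,c)-v_t(u,c)\big)\Big).$$

5. **Discount.** For all $e$ and $c$, set
$$y_{t+1}(e,c)=\exp(-5\beta_t(e))\,y'_t(e,c)\,\mathbb 1\{\pi_{t+1}(e,c)\ge\epsilon\}.$$

All tables take values in $[0,1]$. Our parameters give $\eta_u\le1/2$, so Step 4 produces probability distributions. Both $\eta_u$ and $\beta_t(u)$ are nondecreasing down the tree, and $\beta_t(u)\ge2\iota\eta$.

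The tables only ever need to be evaluated at contexts assembled from observed signals. The algorithm therefore takes finite time on any signal space, although that time can be exponential in $H$.

## 4 Main Result and Analysis

Throughout, $T\ge2$ and $\delta\in(0,1)$. We write $M=N\min\{H,\,1+\ln N\}$.

**Theorem 1 (Formal).** *Run Algorithm 1 with $\epsilon=(NT)^{-2}$, $\iota=1+2\ln(NT)$ and*
$$\eta=\min\left\{\frac1\iota\sqrt{\frac{\iota^2+\ln(4/\delta)}{NT}},\ \frac1{64N\iota^2}\right\}.$$
*With probability at least $1-\delta$,*
$$\sup_\rho\mathrm{Reg}(\rho)\le64\,\iota\sqrt{NT\big(\iota^2+\ln(4/\delta)\big)}.$$
*The same bound holds with $J_t(b_t)$ in place of the learner's realized loss.*

**Theorem 2.** *Fix any public tree with at least two actions at every node. For every learner, there are signal distributions and an i.i.d. adversary with*
$$\mathbb E\Big[\sup_\rho\mathrm{Reg}(\rho)\Big]\ge\tfrac1{34}\min\{T,\sqrt{NT}\}.$$
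*This holds even if the learner knows the signal distributions.*

Often the losses depend on the signals only through a *private state* $s$, which is updated on entering node $w$ by a known map $s\mapsto\phi_w(s,\xi_w)$. The transition probabilities of this state are still unknown.

**Theorem 3.** *Run Algorithm 1 with $\epsilon=0$, $\iota=H$ and $\eta=\min\{\sqrt{\ln(4N/\delta)/(HMT)},\,1/(64HM)\}$. With probability at least $1-\delta$,*
$$\sup_\rho\mathrm{Reg}(\rho)\le64\sqrt{HMT\ln(4N/\delta)}.$$
*If there is a private state with $C$ values, each round takes $O(NC)$ operations.*

For a single node, this bound is $O(\sqrt{KT\log(K/\delta)})$.

To state the consequence for games, take a finite $k$-player extensive-form game with perfect recall, called the *skeleton*. Whenever play reaches one of its information sets $u$, the owner privately receives an independent signal from $\nu_u$. Losses lie in $[0,1]$ and may depend on the terminal history and on everyone's signals.

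We assume that after each play, a player can evaluate its loss with its own signals replaced by any others. This requires no extra feedback under private values, where a player's loss is a known function of its own signals and the observed outcome. It also holds when all signals are shown at the end, as in Liar's Dice.

**Corollary 4.** *Suppose each player has at most $N$ pairs of an information set and an action in the skeleton. Let all players run the algorithm of Theorem 1 for $T=\widetilde O(N\log(k/\delta)/\varepsilon^2)$ rounds. With probability at least $1-\delta$, the uniform mixture of the played policy profiles is an $\varepsilon$-coarse correlated equilibrium. In a two-player constant-sum game, the average policies form a $2\varepsilon$-Nash equilibrium.*

The rest of this section gives the central argument for Theorem 1. The appendix completes all proofs.

### 4.1 Regret Decomposition

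For a function $h$ of nodes and contexts, let $\bar h(w,c)=\mathbb E_{\xi\sim\nu_w}h(w,(c,\xi))$ be its average over the last signal. At the root this is a number, and we put $V_t=\bar v_t(\varnothing)$. Define two estimates of $J_t(\rho)$:
$$\widehat J_t(\rho)=V_t+\sum_eA_t(e)\langle\rho,y_t-v_t\rangle_e,\qquad \widetilde J_t(\rho)=\sum_{z\in\mathcal Z}A_t(z)\langle\rho,y_t\rangle_z.$$
The first is the loss seen by Step 4. The second is the exact loss of $\rho$ against the stored replies and stored terminal losses. Then
$$
\begin{aligned}
\mathrm{Reg}(\rho)={}&\underbrace{\sum_t\big(\ell_t(z_t,c_t)-J_t(\pi_t)\big)}_{\mathbf{bias}_1}+\underbrace{\sum_t\big(J_t(\pi_t)-V_t\big)}_{\mathbf{bias}_2}+\underbrace{\sum_t\big(V_t-\widehat J_t(\rho)\big)}_{\mathbf{prod}}\\
&+\underbrace{\sum_t\big(\widehat J_t(\rho)-\widetilde J_t(\rho)\big)}_{\mathbf{bias}_3}+\underbrace{\sum_t\big(\widetilde J_t(\rho)-J_t(\rho)\big)}_{\mathbf{bias}_4}.
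\end{aligned}
$$

### 4.2 Identifying a Prototypical Term

The difficult terms are $\mathbf{bias}_3$ and $\mathbf{bias}_4$, because $\rho$ may use moves that the learner rarely plays. Both are built from the local error
$$d_t(e,c)=\begin{cases}A_t(e)\big(y_t(e,c)-\bar v_t(o_t(e),c)\big),&e\in\mathcal I,\\[2pt] A_t(e)\,y_t(e,c)-\bar\ell_t(e,c),&e\in\mathcal Z.\end{cases}$$
Indeed, the definitions and Lemma 3, applied with $\sigma=o_t$ and $h=v_t$, give
$$\widehat J_t(\rho)-\widetilde J_t(\rho)=\sum_{e\in\mathcal I}\langle\rho,d_t\rangle_e,\qquad \widetilde J_t(\rho)-J_t(\rho)=\sum_{z\in\mathcal Z}\langle\rho,d_t\rangle_z.\tag{1}$$
We will also use the bounds
$$-1\le d_t(e,c)\le A_t(e),\qquad d_t(e,c)^2\le A_t(e)+\mathbb E_t\chi_{\sigma_t}(e).\tag{2}$$
The error $d_t(e,c)$ can be of constant size in every round. We control its sum by showing that it is the expected decrease of a nonnegative potential.

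### 4.3 Analysis of the Prototypical Term

Let $f_t(e)=\langle b_t,1\rangle_e>0$. Given $\mathcal H_t$ and the adversary's draw, the move $e$ is played with probability $\chi_{\sigma_t}(e)f_t(e)$. The values of $f_t$ at the moves of a non-root node sum to its value at the parent move.

If $u$ is active, put $S_t(u)=0$. Otherwise put $S_t(u)=1/f_t(e')$, where $e'$ is the *deepest* move above $u$ whose stored reply does not lead toward $u$. Define $S'_t(u)$ in the same way from the new replies $o_{t+1}$ and the old probabilities $f_t$.

**Lemma 1.** *If $u$ is visited in round $t$, then $S'_t(u)=0$. Moreover,*
$$\mathbb E_t[S'_t(u)\mid\sigma_t,\ell_t]=S_t(u)+A_t(u)-\chi_{\sigma_t}(u).$$

*Proof.* A visit to $u$ makes every stored reply above $u$ lead toward it. This proves the first claim.

Let $e_1,e_2,\dots$ be the moves above $u$, starting at the root. Let $j$ be the last index at which $o_t$ leads away from $u$, with $j=0$ if there is none. Let $i$ be the first index at which $\sigma_t$ leads away from $u$, with $i=\infty$ if there is none.

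Suppose $i\le j$. Then the stored reply at $e_j$ still leads away after the round, and no deeper move on the path is played. So $S'_t(u)=S_t(u)$, while $A_t(u)=\chi_{\sigma_t}(u)=0$.

Suppose $j<i$. If $j\ge1$ and $e_j$ is not played, then $S'_t(u)=1/f_t(e_j)$. If $i<\infty$ and $e_i$ is played, then $S'_t(u)=1/f_t(e_i)$. In all other cases $S'_t(u)=0$. The expectation is therefore
$$\mathbb 1\{j\ge1\}\frac{1-f_t(e_j)}{f_t(e_j)}+\mathbb 1\{i<\infty\}=S_t(u)-(1-A_t(u))+(1-\chi_{\sigma_t}(u)).\qquad\square$$

For $e=(u,a)$, define the potential
$$\Phi_t(e,c)=\Big(\frac1{f_t(e)}-S_t(u)\Big)y_t(e,c)+\sum_{w\in\mathrm{Ch}(e)}S_t(w)\,\bar v_t(w,c),$$
where the sum is empty for terminal moves. Since $f_t$ is nonincreasing down the tree, $\Phi_t\ge0$. Also $\Phi_1=0$.

**Lemma 2.** *For every move $e$ and context $c$,*
$$\exp(2\beta_t(e))\,\mathbb E_t\Phi_{t+1}(e,c)\le\Phi_t(e,c)-d_t(e,c).$$

*Proof.* We omit $c$. Let $v'_t$ be the $\pi_t$-average of $y'_t$. Let $\Phi'_t$ be the potential formed from $f_t$, $S'_t$, $y'_t$ and $v'_t$.

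*The effect of Step 3.* The tables at a node change only if that node is visited, and then its $S'_t$ is zero. Hence
$$\Phi'_t(e)=\frac{y'_t(e)}{f_t(e)}-S'_t(u)\,y_t(e)+\sum_{w\in\mathrm{Ch}(e)}S'_t(w)\,\bar v_t(w).$$
Condition on the adversary's draw and write $\chi=\chi_{\sigma_t}$. Put $\tau_t(e)=\bar v_t(\sigma_t(e))$ for internal moves and $\tau_t(e)=\ell_t(e)$ for terminal moves. The next signal is independent of the event that $e$ is played, so
$$\frac{\mathbb E_t[y'_t(e)\mid\sigma_t,\ell_t]-y_t(e)}{f_t(e)}=\chi(u)\big(\tau_t(e)-y_t(e)\big).\tag{3}$$
By (3) and Lemma 1, the conditional expectation of $\Phi'_t(e)-\Phi_t(e)$ is
$$\chi(u)\tau_t(e)-A_t(u)y_t(e)+\sum_{w\in\mathrm{Ch}(e)}\big(A_t(w)-\chi(w)\big)\bar v_t(w).$$
For internal $e$, the last sum equals $A_t(u)\bar v_t(o_t(e))-\chi(u)\tau_t(e)$. Averaging over the draw gives $\mathbb E_t\Phi'_t(e)=\Phi_t(e)-d_t(e)$ for both kinds of move.

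*The effect of Steps 4 and 5.* Put $\beta=\beta_t(u)$. By Lemma 5(b), at every move of $u$ or of an ancestor of $u$, the ratio $f_{t+1}/f_t$ lies in $[\exp(-\beta),\exp(\beta)]$.

With the replies $o_{t+1}$ held fixed, the coefficient of $y(e)$ in the potential is either $1/f(e)$ or
$$\frac{f(e')-f(e)}{f(e)f(e')}$$
for some move $e'$ above $e$. The numerator is the sum of $f$ over the moves that branch off the path between $e'$ and $e$. So the coefficient grows by a factor of at most $\exp(3\beta)$, while $y_{t+1}(e)\le\exp(-5\beta)y'_t(e)$.

For a child $w$, we have $S_{t+1}(w)\le\exp(\beta)S'_t(w)$. Step 4 multiplies each action probability at $w$ by at most $\exp(\beta_t(w))$, so
$$v_{t+1}(w)\le\exp(-4\beta_t(w))\,v'_t(w)\le\exp(-4\beta)\,v'_t(w).$$
All terms are nonnegative, and hence $\Phi_{t+1}(e)\le\exp(-2\beta)\Phi'_t(e)$. $\square$

Lemma 2 already gives $\mathbb E\sum_td_t(e,c)\le0$. Appendix B uses the spare factor $\exp(2\beta_t(e))$ to get a bound that holds with high probability for all policies at once.

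## 5 Conclusions

With cross-learning and independent private signals, the minimax regret on any public tree with $N$ moves and at least two actions per node is $\widetilde\Theta(\min\{T,\sqrt{NT}\})$. The amount of private information does not enter this rate, and not knowing its distribution costs at most logarithmic factors.

Two questions remain. One is whether the factor $\sqrt H$ in Theorem 3 can be removed in polynomial time. The other is which structured correlations between players' signals, such as dealing from one deck, permit a similar bound.

## A Useful Lemmas

**Lemma 3.** *For every policy $\rho$, reply function $\sigma$, and bounded function $h$ of nodes and contexts,*
$$\sum_e\chi_\sigma(e)\langle\rho,h\rangle_e=\bar h(\varnothing)+\sum_{e\in\mathcal I}\chi_\sigma(e)\big\langle\rho,\bar h(\sigma(e),\cdot)\big\rangle_e.$$

*Proof.* Sum $\langle\rho,h\rangle_{(w,a)}$ over the actions of a node $w$. The result is $\bar h(\varnothing)$ if $w$ is the root, and $\langle\rho,\bar h(w,\cdot)\rangle_e$ if $w$ has parent move $e$. In the second case, $\chi_\sigma(w)=\chi_\sigma(e)\mathbb 1\{\sigma(e)=w\}$. $\square$

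**Lemma 4.** *We have $p(u)\ge1/N$ and $\pi_1(e,c)\ge1/N$. For every round $t$ and reply function $\sigma$,*
$$\sum_e\beta_t(e)\le2\iota\eta M,\qquad\sum_e\chi_\sigma(e)\,\eta_e\le\eta M.$$

*Proof.* The counts $n$ are nonincreasing along a path. The defining products therefore telescope to give $p(u)\ge n(u)/N$ and $\pi_1(e,c)\ge n(e)/N$.

Let $u^\sigma$ be the last node with $\chi_\sigma=1$ on the path to $u$. Both remaining claims follow from $\sum_{(u,a)}1/p(u^\sigma)\le M$.

For a node $u$ with $\chi_\sigma(u)=1$, let $G(u)$ be $p(u)$ times the part of this sum at or below $u$. A terminal move of $u$ contributes 1 to $G(u)$. For an internal move $e$ of $u$, put $w=\sigma(e)$ and $m=n(e)-1$. This move and its descendants contribute
$$1+m\Big(1-\frac{n(w)}m+\frac{G(w)}{n(w)}\Big).$$
Using $1-n(w)/m\le\ln(m/n(w))$, induction gives $G(u)\le n(u)(1+\ln n(u))$. Using $1-n(w)/m\le1$ instead, it bounds $G(u)/n(u)$ by the number of levels in the subtree of $u$. Take $u=\varnothing$. $\square$

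In particular, $\eta_u\le\eta N\le1/64$ under the parameters of Theorems 1 and 3. The next lemma holds for both choices. It applies to Algorithm 1 with $(\rho_t,q_t,h_t)=(\pi_t,y_t,v_t)$.

**Lemma 5.** *Let $\rho_1=\pi_1$. Suppose $q_t(e,c)\in[0,1]$ vanishes whenever $\rho_t(e,c)<\epsilon$, and let $h_t(u,c)=\sum_a\rho_t(a\mid u,c)q_t((u,a),c)$. Obtain $\rho_{t+1}$ from $\rho_t$ by Step 4, with $q_t-h_t$ in place of $y_t-v_t$. Then:*

*(a) In every context, the sum of $|q_t-h_t|$ along any path is at most $\iota$.*

*(b) For all $e$ and $c$, $\ |\ln(\rho_{t+1}(e,c)/\rho_t(e,c))|\le\beta_t(e)$.*

*(c) For every policy $\rho$,*
$$\sum_t\sum_eA_t(e)\langle\rho,h_t-q_t\rangle_e\le\frac{\ln N}\eta+\eta MT.$$

*Proof.* (a) This is immediate when $\iota=H$. Otherwise $\iota=1+\ln(1/\epsilon)$. At a move $(u,a)$,
$$|q_t-h_t|\le1-\rho_t(a\mid u,c)\le\ln\big(1/\rho_t(a\mid u,c)\big).$$
The moves with $\rho_t(e,c)\ge\epsilon$ form a prefix of the path, so together they contribute at most $\ln(1/\epsilon)$. The next move contributes at most 1. At every later node, all entries of $q_t$ are zero.

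(b) Apply $|\ln(1-x)|\le2|x|$, valid for $|x|\le1/2$, at each active node on the path. The last such node has the largest learning rate. Now use (a).

(c) Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\rho_{T+1}(a\mid u,c)\le1$, we have for $e=(u,a)$
$$\sum_tA_t(u)\big(h_t(u,c)-q_t(e,c)\big)\le\frac{p(u)}\eta\ln\frac{n(u)}{n(e)}+\sum_tA_t(u)\eta_u.$$
Apply $\langle\rho,\cdot\rangle_e$ and sum over $e$. By Lemma 4, the last terms total at most $\eta MT$.

The number $p(u)\langle\rho,1\rangle_e$ is the probability that $\rho$ plays $e$ against the random replies defining $p$. So the first terms total $\eta^{-1}\mathbb E\ln(1/\pi_1(z,c))$, where $z$ is the terminal move of that play. This is at most $(\ln N)/\eta$. $\square$

**Lemma 6.** *Let $B_t\ge0$ and $x_t$ be $\mathcal H_t$-measurable, with $B_1$ deterministic. Let $\lambda>0$. Suppose $|\lambda x_t|\le1/2$ and*
$$(1+\lambda x_t)\,\mathbb E_tB_{t+1}\le B_t-x_t\quad\text{for all }t.$$
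*Then $\mathbb E\exp\big(\lambda\sum_tx_t-\lambda^2\sum_tx_t^2\big)\le1+\lambda B_1$.*

*Proof.* The hypothesis gives $(1+\lambda x_t)(1+\lambda\mathbb E_tB_{t+1})\le1+\lambda B_t$. Hence $(1+\lambda B_t)\prod_{s<t}(1+\lambda x_s)$ is a nonnegative supermartingale. Use $B_{T+1}\ge0$ and $\ln(1+x)\ge x-x^2$. $\square$

## B Detailed Proof of Theorem 1

### B.1 Decomposition

We bound the five terms of Section 4.1 in units of
$$U=\iota\sqrt{NT\big(\iota^2+\ln(4/\delta)\big)}.$$
If $\eta=1/(64N\iota^2)$, then $64U\ge T$ and there is nothing to prove. Otherwise
$$U=\frac{\iota^2+\ln(4/\delta)}\eta=\eta NT\iota^2.$$
We also use $\iota\ge2$ and $M\le N\iota$. In particular, the right side of Lemma 5(c) is at most $2U/\iota$.

### B.2 Upper Bounding $\mathbf{bias}_4$

Fix a terminal move $z$ and a context $c$. By (2), $1+\eta_zd_t(z,c)\le\exp(\beta_t(z))$. Lemma 2 therefore lets us apply Lemma 6 with $B_t=\Phi_t(z,c)$, $x_t=d_t(z,c)$ and $\lambda=\eta_z$. This gives $\mathbb E\exp(Y(z,c))\le1$, where
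$$Y(z,c)=\eta_z\sum_td_t(z,c)-\eta_z^2\sum_td_t(z,c)^2.$$
By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/4$,
$$\sum_{z\in\mathcal Z}\mathbb E_c\exp(Y(z,c))\le4N/\delta.$$
This event does not depend on $\rho$.

For every $\rho$, the weights $p(z)\rho(z,c)$ are at most 1, and $\sum_zp(z)\langle\rho,1\rangle_z=1$. Jensen's inequality gives
$$\sum_zp(z)\langle\rho,Y\rangle_z\le\ln(4N/\delta).$$
Since $1/\eta_z=p(z)/\eta$, equations (1) and (2) and Lemma 4 yield
$$\mathbf{bias}_4\le\frac{\ln(4N/\delta)}\eta+\sum_t\sum_z\eta_z\big(A_t(z)+\mathbb E_t\chi_{\sigma_t}(z)\big)\le\frac{\ln(4N/\delta)}\eta+2\eta MT\le2U.$$

### B.3 Upper Bounding $\mathbf{bias}_3$

Write $D_t(\rho)=\widehat J_t(\rho)-\widetilde J_t(\rho)$. We construct slowly changing policies $\rho_t$ that nearly maximize $\sum_tD_t$, and then bound the error along this one sequence.

**The error as a terminal loss.** Define
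$$g_t(z,c)=\frac12-\frac1{4\iota}\Big(V_t-y_t(z,c)+\sum_{e=(u,a)\preceq z}\big(y_t(e,c)-v_t(u,c)\big)\Big),$$
where the sum runs over the path ending with $z$. By Lemma 5(a), $g_t\in[0,1]$.

When $\rho$ plays against $o_t$, its expected loss under $g_t$ is
$$G_t(\rho):=\sum_zA_t(z)\langle\rho,g_t\rangle_z=\frac12-\frac{D_t(\rho)}{4\iota}.$$
In particular, $|D_t(\rho)|\le2\iota$.

**The auxiliary learner.** Let $\rho_1=\pi_1$. Given $\rho_t$, define the following functions from the bottom of the tree upward:
$$Q_t(e,c)=\begin{cases}g_t(e,c),&e\in\mathcal Z,\\ \bar h_t(o_t(e),c),&e\in\mathcal I,\end{cases}\qquad q_t(e,c)=Q_t(e,c)\,\mathbb 1\{\rho_t(e,c)\ge\epsilon\}.$$
Here $h_t$ is the $\rho_t$-average of $q_t$. Update $\rho_t$ as in Lemma 5. These objects use the true signal distributions, and all are $\mathcal H_t$-measurable.

By Lemma 3, every policy $\rho$ satisfies
$$G_t(\rho)=\bar h_t(\varnothing)+\sum_eA_t(e)\langle\rho,q_t-h_t\rangle_e+\sum_eA_t(e)\langle\rho,Q_t-q_t\rangle_e.$$
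The last sum is always nonnegative. For $\rho=\rho_t$ it is at most $N\epsilon$, and the middle sum vanishes. Lemma 5(c) thus gives
$$\sum_t\big(G_t(\rho_t)-G_t(\rho)\big)\le2U/\iota+N\epsilon T.$$
Since $4\iota N\epsilon T\le2\iota\le U$, on every sample path we have
$$\sup_\rho\sum_tD_t(\rho)\le\sum_tD_t(\rho_t)+9U.\tag{4}$$

**The error of the auxiliary learner.** Let $B_t=\sum_{e\in\mathcal I}\langle\rho_t,\Phi_t\rangle_e$, so $B_1=0$. By Lemma 5(b) and $\beta_t(e)\ge2\iota\eta$,
$$\exp(2\iota\eta)\,\rho_{t+1}(e,c)\le\exp(2\beta_t(e))\,\rho_t(e,c).$$
Lemma 2 and (1) now give
$$\exp(2\iota\eta)\,\mathbb E_tB_{t+1}\le B_t-D_t(\rho_t).$$
Since $1+\eta D_t(\rho_t)\le\exp(2\iota\eta)$, Lemma 6 applies with $x_t=D_t(\rho_t)$ and $\lambda=\eta$. By Markov's inequality, with probability at least $1-\delta/4$,
$$\sum_tD_t(\rho_t)\le\frac{\ln(4/\delta)}\eta+4\iota^2\eta T\le5U.$$
Together with (4), this gives $\mathbf{bias}_3\le14U$ for all $\rho$.

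### B.4 Upper Bounding Remaining Terms

**The term $\mathbf{bias}_2$.** Define
$$\Psi_t=\sum_e\frac{\langle\pi_t,y_t\rangle_e}{f_t(e)},$$
and define $\Psi'_t$ in the same way with $y'_t$ in place of $y_t$. Since $b_t(e,c)\ge\pi_t(e,c)/2$, every summand of either sum lies in $[0,2]$.

By (3),
$$\mathbb E_t\Psi'_t-\Psi_t=\mathbb E_t\sum_e\chi_{\sigma_t}(e)\langle\pi_t,\tau_t-y_t\rangle_e=J_t(\pi_t)-V_t.$$
For the second equality, replace $y_t$ by its $\pi_t$-average $v_t$, which does not change the sum at any node, and apply Lemma 3.

Next we account for Steps 4 and 5. Lemma 5(b) gives
$$\pi_{t+1}(e,c)\,y_{t+1}(e,c)\ge\exp(-6\beta_t(e))\,\pi_t(e,c)\,y'_t(e,c)-\epsilon.$$
Step 2 and Lemmas 4 and 5(b) give $1/(NT)\le f_{t+1}(e)\le\exp(\beta_t(e))f_t(e)$. So each summand of $\Psi'_t$ decreases by at most $14\beta_t(e)+\epsilon NT$. By Lemma 4,
$$\Psi_{t+1}\ge\Psi'_t-\Delta,\qquad\Delta=28\iota\eta M+\epsilon N^2T.$$

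Put $B_t=2N-\Psi_t\in[0,2N]$ and
$$x_t=J_t(\pi_t)-V_t-\Delta-2\eta N.$$
We have $\Delta+2\eta N\le29\iota^2\eta N+1/T<1$, so $x_t\in[-2,1]$. It follows that
$$(1+\eta x_t)\,\mathbb E_tB_{t+1}\le\mathbb E_tB_{t+1}+2\eta N\le B_t-x_t.$$
By Lemma 6 and Markov's inequality, with probability at least $1-\delta/4$,
$$\mathbf{bias}_2\le\frac{\ln(4/\delta)+\ln(1+2\eta N)}\eta+4\eta T+T(\Delta+2\eta N).\tag{5}$$
The right side is at most $U+U+(29U+1)\le32U$.

**The term $\mathbf{bias}_1$.** We have $\mathbb E_t\ell_t(z_t,c_t)=J_t(b_t)\le J_t(\pi_t)+1/T$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/4$,
$$\mathbf{bias}_1\le1+\sqrt{T\ln(4/\delta)/2}\le U.$$
With $J_t(b_t)$ in place of the realized loss, this term is at most 1.

**The term $\mathbf{prod}$.** Lemma 5(c) gives $\mathbf{prod}\le2U/\iota\le U$ for all $\rho$.

### B.5 Combining the Pieces

The four events above hold together with probability at least $1-\delta$, and none depends on $\rho$. On their intersection,
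$$\sup_\rho\mathrm{Reg}(\rho)\le(1+32+1+14+2)\,U\le64U.\qquad\square$$

## C Proofs of the Remaining Results

### C.1 Proof of Theorem 2

Let $m=|\mathcal Z|$. There are at most $N/2$ nodes, and fewer internal moves than nodes, so $m\ge N/2$. Put $\gamma=\frac16\min\{1,\sqrt{m/T}\}$.

**The instances.** Only the root has a nontrivial signal. This signal $s$ prescribes one action at every node. The actions are drawn independently, in proportion to the number of terminal moves at or below them. The adversary draws its replies independently by the same rule. Hence the terminal move $Z_t$ reached by following $s$ in round $t$ is uniform on $\mathcal Z$.

Fix $\omega\in\{-1,1\}^{\mathcal Z}$. In each round, the adversary draws independent Bernoulli variables $X_t(z)$ with means $1/2+\gamma\omega_z$. It sets $\ell_t(z,s)=X_t(z)$ if every action on the path to $z$ agrees with $s$, and $\ell_t(z,s)=1/2$ otherwise.

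The comparator follows $s$, except that it picks another action when the prescribed move is terminal with $\omega_z=1$. Its expected loss is $1/2-(\gamma/m)\,|\{z:\omega_z=-1\}|$.

**The regret.** Let $F_t(z)$ be the probability that the learner ends at $z$, given its past and given $Z_t=z$. As a function of the past, $F_t(z)$ does not depend on $\omega$. The expected regret in round $t$ is
$$\frac\gamma m\sum_z\mathbb E_\omega\big[\mathbb 1\{\omega_z=1\}F_t(z)+\mathbb 1\{\omega_z=-1\}(1-F_t(z))\big].$$
Let $P_\omega$ be the law of the learner's whole history, and let $\omega^z$ be $\omega$ with coordinate $z$ flipped. Averaged over uniform $\omega$, the display is at least
$$\frac\gamma2\Big(1-\operatorname*{avg}_{\omega,z}\mathrm{TV}(P_\omega,P_{\omega^z})\Big).$$
Only rounds ending at $z$ reveal $X_t(z)$. If $T_z$ counts them, the chain rule gives $\mathrm{KL}(P_\omega\|P_{\omega^z})\le16\gamma^2\,\mathbb E_\omega T_z$. Since $\sum_zT_z=T$, Pinsker's and Jensen's inequalities bound the average total variation by $\sqrt{8\gamma^2T/m}<1/2$.

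Some $\omega$ therefore has expected regret at least $\gamma T/4\ge\frac1{34}\min\{T,\sqrt{NT}\}$. $\square$

### C.2 Proof of Theorem 3

Put $U=\sqrt{HMT\ln(4N/\delta)}$. As in Section B.1, we may assume $U=\ln(4N/\delta)/\eta=\eta HMT$.

The arguments of Section B.4 apply, now with $\Delta+2\eta N\le30H\eta M<1$. They give $\mathbf{bias}_1\le2U$, $\mathbf{prod}\le2U$ and, by (5), $\mathbf{bias}_2\le36U$, with probability at least $1-\delta/2$.

For the other two terms, repeat Section B.2 at every move $e$, with $\lambda=H\eta_e$ in the definition of $Y(e,c)$. This is allowed because $1+H\eta_ed_t(e,c)\le\exp(\beta_t(e))$. With probability at least $1-\delta/4$, we get $\sum_e\mathbb E_c\exp(Y(e,c))\le4N/\delta$.

The weights $p(e)\rho(e,c)/H$ have total mass at most 1. Placing the missing mass on the value $Y=0$ and applying Jensen's inequality gives, for all $\rho$,
$$\mathbf{bias}_3+\mathbf{bias}_4\le\frac{\ln(1+4N/\delta)}\eta+2H\eta MT\le4U.$$
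The total is at most $44U$.

When $\epsilon=0$, the indicator in Step 5 always equals 1. By induction, $y_t$, $v_t$ and $\pi_t(\cdot\mid u,c)$ then depend on $c$ only through the private state. Each round updates $O(NC)$ numbers, counting an evaluation of $\phi_w$ or of the observed loss as one operation. $\square$

### C.3 Proof of Corollary 4

Fix a player. By perfect recall, its information sets in the skeleton form a forest. Add a root with one action. Below every move, add a child with one terminal move, to represent the game ending before this player acts again. The resulting public tree has at most $2N+2$ moves.

In each round, draw in advance the chance outcomes of the skeleton and all signals and random choices of the other players. These draws are independent of this player's signals and random choices in the round. They determine a reply function and terminal loss functions, which we extend arbitrarily to unreachable moves. So the protocol of Section 2 applies, and $J_t(\rho)$ is the expected loss of $\rho$ against the other players' policies in round $t$.

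Apply Theorem 1 to each player with confidence $\delta/k$. For the stated $T$, with probability at least $1-\delta$, every player satisfies
$$\sup_\rho\frac1T\sum_t\big(J_t(b_t)-J_t(\rho)\big)\le\varepsilon.$$
This is the coarse correlated equilibrium condition. In a two-player constant-sum game, adding the two inequalities bounds the duality gap of the average policies by $2\varepsilon$. $\square$
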